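# Using Convexity to Prove Structural Identifiability in Presence-Only Poisson Point Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presence-only records are often modeled by a thinned Poisson point process, whose intensity is the product of an ecological intensity and an observation probability. Mottier et al. (2026) proved that the two factors can be separated when the first is constant and the second is a non-constant logistic function of a covariate with at least four values. Their proof applies Rolle's theorem to two successive auxiliary functions. Here, we give a proof of a few lines that requires no derivative to be computed. Equality of two thinned intensities is rewritten as a single identity, and strict convexity of the exponential then yields all three coefficients. The proof needs only three covariate values, which is the smallest possible number. It also extends to several covariates and to observations repeated over years.

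**Keywords:** Convexity; Species distribution model; Structural identifiability.

## 1 Introduction

An area may yield few records of a species because the species is rare there, or because it is seldom reported. Point process models for presence-only data (Warton and Shepherd 2010) can represent both explanations, through a log-linear intensity thinned by a logistic observation probability (Dorazio 2014). The records depend only on the product of these two functions, so one must first ask whether the product determines its factors.

Mottier et al. (2026, Section 2.4.1, Case 2) showed that it does for a constant intensity and a single thinning covariate with a non-zero slope and at least four values. This amounts to saying that distinct logistic curves cannot be proportional on the values of the covariate, a question that also arises in other fields. For resource selection, non-proportionality is the condition of Lele and Keim (2006), which Sólymos and Lele (2016) check by differentiating along a continuous covariate. Deb et al. (2022) and Tomo et al. (2026) obtain related results for mixtures and zero-inflated regression, again with a continuous covariate. The sufficiency of three values is also known. It is noted for growth curves by Sandberg et al. (2021), and it appears in work on misclassified binary outcomes (Duan et al. 2021, Lemma A.1; Xia and Gustafson 2018, as reported by Tomo et al. 2026).

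Here, our contribution is a simpler proof, which uses only the convexity of the exponential. We recall the model (Sections 2.1–2.3), prove the theorem and two extensions (Section 2.4), and then compare the argument with earlier ones (Section 3).

## 2 Model

### 2.1 Thinned Poisson point process

Individuals form a Poisson point process with intensity $\lambda$ on a region $D\subset\mathbb R^2$. An individual at $s$ is recorded with probability $p(s)$, independently of the others. The records then form a Poisson point process with intensity $\lambda p$ (Møller and Waagepetersen 2004).

### 2.2 Species distribution model

Given ecological covariates $x:D\to\mathbb R^m$ and thinning covariates $w:D\to\mathbb R^q$, the model is
$$\log\lambda(s)=\beta_0+\beta\cdot x(s),\qquad \operatorname{logit}p(s)=\eta(w(s)),\quad\text{where }\eta(u)=\alpha_0+\alpha\cdot u .$$
The thinned intensity is therefore
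$$\lambda(s)p(s)=\frac{\lambda(s)}{1+e^{-\eta(w(s))}}.$$
As in Mottier et al. (2026), a vector of coefficients is *identifiable* if no other vector gives the same function $\lambda p$ on $D$. Tildes denote the quantities attached to a competing vector, on which no restriction is placed.

### 2.3 Spatio-temporal extension

Over a finite set $T$ of years, each year has its own covariates and its own free intercepts $(\alpha_{0,t},\beta_{0,t})$, while the slopes are common to all years. Identifiability then refers to the family $(\lambda_tp_t)_{t\in T}$.

### 2.4 Model identifiability

#### *Case 1: constant observation probability*

As Mottier et al. (2026) point out, the intercepts are confounded when $p$ is constant. Changing $\alpha_0$ multiplies $p$ by a constant, and a change of $\beta_0$ cancels this factor.

#### *Case 2: constant intensity and a single thinning covariate*

**Theorem.** *Let $\lambda(s)=e^{\beta_0}$ and $\operatorname{logit}p(s)=\alpha_0+\alpha_1w(s)$, with $\alpha_1\neq0$. If $w$ takes at least three distinct values on $D$, then $(\alpha_0,\alpha_1,\beta_0)$ is identifiable.*

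We use two elementary facts. For $k\geqslant0$, the function $u\mapsto ke^{a+bu}$ is convex, and it is strictly convex unless $k=0$ or $b=0$. A strictly convex function on $\mathbb R$ cannot take the same value three times, since the middle point lies strictly below the chord through the other two.

*Proof.* Let $(\tilde\alpha_0,\tilde\alpha_1,\tilde\beta_0)$ give the same thinned intensity. About the slopes we use only that they are not both zero. This condition is symmetric in the two vectors, so we may assume that $c=e^{\beta_0-\tilde\beta_0}\leqslant1$.

At every value $u$ of $w$, equality of the thinned intensities reads $1+e^{-\eta(u)}=c\,(1+e^{-\tilde\eta(u)})$. Multiplying by $e^{\tilde\eta(u)}$ gives
$$e^{\tilde\eta(u)-\eta(u)}+(1-c)\,e^{\tilde\eta(u)}=c. \tag{1}$$
Both terms on the left are convex functions of $u\in\mathbb R$. Their sum takes the value $c$ three times, so neither term is strictly convex.

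For the first term, this means that $\tilde\alpha_1=\alpha_1$, so both slopes are non-zero. For the second term, it then means that $c=1$, that is, $\tilde\beta_0=\beta_0$. Equation (1) now reads $e^{\tilde\alpha_0-\alpha_0}=1$, so $\tilde\alpha_0=\alpha_0$. ∎

The theorem contains the four-value statement of Mottier et al. (2026), and the number three cannot be lowered. Indeed, write
$$\frac1{\lambda p}=A+Be^{-\alpha_1w},\qquad A=e^{-\beta_0},\quad B=e^{-\beta_0-\alpha_0},$$
and note that $(\alpha_0,\beta_0)\mapsto(A,B)$ is a bijection from $\mathbb R^2$ onto $(0,\infty)^2$. Suppose that $w$ takes exactly two values $u_1,u_2$. A competing vector with slope $a\neq0$ gives the same thinned intensity if and only if
$$\tilde A+\tilde Be^{-au_i}=A+Be^{-\alpha_1u_i},\qquad i=1,2. \tag{2}$$
This linear system has determinant $e^{-au_2}-e^{-au_1}\neq0$. Its unique solution $(\tilde A,\tilde B)$ is continuous in $a$ and equals $(A,B)$ at $a=\alpha_1$, so it remains positive for $a$ near $\alpha_1$. Every slope close enough to $\alpha_1$ is thus compatible with the same thinned intensity.

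#### *Other cases*

Identity (1) also applies to the general model of Section 2.2. The middle one of three values is replaced by a point inside a convex hull.

**Proposition 1.** *Let $\alpha\neq0$. Suppose that $x$ is constant on a set $S\subset D$, and that some $u_0\in w(S)$ lies in the interior of the convex hull of $w(S)$ in $\mathbb R^q$. Then $\lambda p$ determines $(\alpha_0,\alpha)$ and the function $\lambda$. If $1,x_1,\dots,x_m$ are linearly independent on $D$, all coefficients are identifiable.*

*Proof.* For two vectors with the same thinned intensity, the ratio $c=\lambda/\tilde\lambda$ is constant on $S$. As before, we use only that $\alpha$ and $\tilde\alpha$ are not both zero, so we may assume that $c\leqslant1$.

The left side of (1) is convex on $\mathbb R^q$ and equals $c$ on $w(S)$. It is therefore at most $c$ on the convex hull of $w(S)$, and so has a local maximum at $u_0$. A strictly convex function on a line has no local maximum, so neither term of (1) is strictly convex on any line through $u_0$.

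If $\tilde\alpha\neq\alpha$, the first term would be strictly convex in the direction $\tilde\alpha-\alpha$. Hence $\tilde\alpha=\alpha\neq0$. If $c<1$, the second term would be strictly convex in the direction $\alpha$. Hence $c=1$, and (1) gives $\tilde\alpha_0=\alpha_0$. It follows that $\tilde p=p$, and thus $\tilde\lambda=\lambda$, on all of $D$. Under linear independence, $\log\lambda$ determines $(\beta_0,\beta)$. ∎

With temporal replication, the requirement of three values needs to be met in only one year.

**Proposition 2.** *Let $\lambda_t(s)=e^{\beta_{0,t}}$ and $\operatorname{logit}p_t(s)=\alpha_{0,t}+\alpha_1w(s,t)$ for $t\in T$, with $\alpha_1\neq0$. The coefficients are identifiable if and only if $w(\cdot,t)$ takes at least two values in every year and at least three values in some year.*

*Proof.* Suppose that the condition holds. A year with three values determines $\alpha_1$, by the theorem. In each year, system (2) with $a=\alpha_1$, written at two values of the covariate, then determines both intercepts.

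Conversely, a year with a single value has confounded intercepts, by Case 1. If every year has exactly two values, choose $a\neq\alpha_1$ so close to $\alpha_1$ that (2) has a positive solution in each of the finitely many years. This gives a different vector with the same thinned intensities. ∎

## 3 Discussion

The proof is short because the two ecological intercepts are ordered at the outset. This makes both terms of (1) non-negative, so the curvature of one cannot cancel that of the other. The argument can be compared with three other routes to the theorem.

- **Differentiating the log-intensity.** Mottier et al. (2026) apply Rolle's theorem, exclude a zero competing slope, and take reciprocals to form a second function. They then differentiate and apply Rolle's theorem again, which leaves a linear equation that must hold at two points. This is why four values are needed. Identity (1) replaces all of these steps.
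- **Counting zeros of exponential sums.** A non-trivial real combination of $n$ exponentials with distinct real rates has at most $n-1$ real zeros (see Jameson 2006). The theorem follows by applying this to $A-\tilde A+Be^{-\alpha_1u}-\tilde Be^{-\tilde\alpha_1u}$ and examining the cases in which rates coincide. The work is then done by the quoted bound, whose usual proof is again a repeated use of Rolle's theorem. Our convexity step is a direct substitute for its three-term case.
- **Eliminating the intercepts.** Fitting $A+Be^{-au}$ to three points reduces to one equation in $a$ (see, for example, Cook 2025). To deduce uniqueness, one must still prove that a ratio such as $(e^{-au_3}-e^{-au_1})/(e^{-au_2}-e^{-au_1})$ is injective in $a$, and then solve for $A$ and $B$. Our proof needs neither step.

The ingredients have precedents. Deb et al. (2022, Appendix F.3 of the arXiv version) rewrite proportionality of two logistic curves as a relation between their linear predictors, of the same kind as (1). Shklyar (2015) proves identifiability of a logistic model with Berkson error by using the curvature of a curve to bound its intersections with a line. We have not found the argument of Section 2.4 in the literature, although we have not examined the proofs of Xia and Gustafson (2018) or of Lemma A.1 of Duan et al. (2021).

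Finally, the results concern the thinned intensity as a function on $D$, which the law of the process determines only almost everywhere. The proof of the theorem uses just three locations, so it also gives identifiability from the law whenever $w$ takes three values outside every null set. This holds for a raster covariate with three distinct cell values. Structural identifiability does not ensure precise estimates, and the intercepts can remain hard to separate when observation probabilities are low (Dorazio 2014; Mottier et al. 2026).
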